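# A SHORT COMPLEXITY PROOF FOR LEVEL BUNDLE METHODS WITH ON-DEMAND ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex minimization over a compact set, with bounded oracle subgradients and a suitably small initial error, de Oliveira and Sagastizábal stated one iteration bound for ten level bundle methods. The bound contains a factor $c$, equal to 2 for six methods and to 1 for the other four. We give a short proof of the bound with $c=2$ for all ten methods at once. By an additional argument we obtain $c=1$ for the two non-proximal methods for which it was stated. For the two proximal ones we show that $c=1$ is false, and that 2 is the smallest constant valid for all level parameters.

**Keywords:** level methods, bundle methods, inexact oracles, iteration complexity.

## 1. Introduction

Consider the problem
$$f_*:=\min_{x\in\mathcal X}f(x),\tag{1}$$
where $f$ is convex and lower semicontinuous, and $\mathcal X\subset\mathbb R^n$ is nonempty, convex and compact, with diameter $D$. A level method maintains upper and lower bounds on $f_*$ and generates iterates by projecting onto sublevel sets of a cutting-plane model. The non-proximal variant [LNN95] projects the last iterate. The proximal variant [Kiw95] projects a stability center, which makes it possible to compress the bundle. Inexact data were introduced into level methods in [Fáb00].

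In [OS14] each variant is combined with five rules for requesting accuracy from the oracle, called `Ex`, `PI1`, `PI2`, `AE` and `PAE`. The main complexity result, [OS14, Theorem 3.9], states that if the initial oracle error is small enough, the gap between the bounds is reduced to $\delta$ within
$$\frac{c}{(1-q^2)\lambda^2}\left(\frac{\Lambda D}{\delta}\right)^2\tag{2}$$
iterations. Here $\Lambda$ bounds the oracle subgradients, $q=1-\kappa_l$ for the level parameter $\kappa_l\in(0,1)$, and $\lambda$ and $c$ depend on the rule. Our results are as follows.

| Variant | Rules | $c$ in [OS14] | This work |
|---|---|---|---|
| both | `PI2`, `AE`, `PAE` | 2 | holds (Theorem 3.4) |
| non-proximal | `Ex`, `PI1` | 1 | holds (Theorem 4.3) |
| proximal | `Ex`, `PI1` | 1 | false (Proposition 4.4); holds with $c=2$ (Theorem 3.4) |

The proof for $c=2$ consists of two short lemmas and a sum. It needs no case analysis of the rules and no result comparing projections onto full and aggregate level sets. One telescoping sum, run in opposite directions, handles the two variants. The first two steps after each restart are not analyzed at all, because the final count has room for them.

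The geometric ingredients are classical. Monotonicity of the distance to a common point of the level sets comes from [LNN95] (see also [Nes04, §3.3.3]), and we find that point as in [Lan15, Lemma 1]. Growth of the distance from a fixed center comes from [Kiw95], and goes back to Haugazeau's projection method [Hau68]. These works concern exact information. The step estimate with the constant $\lambda$ is from [OS14]. Everything we use is proved below.

The argument in [OS14] has two gaps that a proof of (2) must close. First, its final summation applies to every iteration of a cycle a lower bound on the gap that is justified only for the first iteration. Second, its Lemmas 3.5 and 3.7 use information that the algorithm may discard right after a restart. Section 3 avoids both difficulties. Recovering $c=1$ in the non-proximal case takes more work, so Section 4.1 is a repair rather than a simplification. All references to [OS14] are to the version dated November 25, 2012.

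Section 2 describes the oracle. Section 3 contains the method and the short proof, Section 4 examines the constant $c=1$, and Section 5 concludes. Throughout, $|\cdot|$ is the norm induced by an inner product $\langle\cdot,\cdot\rangle$.

## 2. The on-demand accuracy oracle

The oracle receives a point $x\in\mathcal X$, a target $\gamma_x\in\mathbb R\cup\{+\infty\}$ and an error bound $\epsilon_x\ge0$. It returns $f_x$ and $g_x$ such that
$$f_x+\langle g_x,\cdot-x\rangle\le f(\cdot),\qquad\text{and}\qquad f(x)\le f_x+\epsilon_x\ \text{ whenever } f_x\le\gamma_x.$$
The affine function on the left is the *linearization* at $x$.

**Assumption 2.1.** All returned vectors satisfy $|g_x|\le\Lambda$, and the error bound at the starting point $x_1$ satisfies
$$\epsilon_{x_1}\le\Lambda\Big(D-\max_{x\in\mathcal X}|x-x_1|\Big).$$

These are conditions (3) and (22) of [OS14], and they are in force from now on. The first holds, for example, when $f$ is $\Lambda$-Lipschitz on $\mathbb R^n$.

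## 3. The level bundle method

### 3.1. Algorithmic framework

The model $\check f_k$ is the maximum of a finite set of affine functions, the *bundle*. Fix $\delta>0$, $q\in(0,1)$ and $\theta\in[0,q^2)$, and put
$$\lambda:=q-\theta/q\in(0,q].$$

**Algorithm 3.1.**

**Step 0** *(initialization).* Call the oracle at $x_1\in\mathcal X$ with $\gamma_{x_1}=+\infty$. Let $\check f_1$ be the linearization at $x_1$. Set $f_1^{up}=f_{x_1}+\epsilon_{x_1}$, $f_1^{low}=\min_{\mathcal X}\check f_1$ and $k=1$.

**Step 1** *(gap and level).* Set $\Delta_k=f_k^{up}-f_k^{low}$, and stop if $\Delta_k\le\delta$. Set
$$f_k^{lev}=f_k^{up}-q\Delta_k,\qquad \mathbb X_k=\{x\in\mathcal X:\check f_k(x)\le f_k^{lev}\}.$$
If $\mathbb X_k=\emptyset$, replace $f_k^{low}$ by $f_k^{lev}$ and repeat this step.

**Step 2** *(center).* Call $k$ *critical* if $k=1$, or if $\Delta_k\le q\Delta_s$ for the preceding critical index $s$. In that case choose any $\hat x_k\in\mathcal X$. Otherwise take $\hat x_k=x_k$ (non-proximal variant) or $\hat x_k=\hat x_{k-1}$ (proximal variant).

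**Step 3** *(projection).* Let $x_{k+1}$ be the projection of $\hat x_k$ onto $\mathbb X_k$.

**Step 4** *(oracle).* Call the oracle at $x_{k+1}$ with
$$0\le\epsilon_{x_{k+1}}\le\theta\Delta_k,\qquad \gamma_{x_{k+1}}\ge f_k^{up}-\theta\Delta_k.\tag{3}$$
If $f_{x_{k+1}}\le\gamma_{x_{k+1}}$, set $f_{k+1}^{up}=\min\{f_k^{up},f_{x_{k+1}}+\epsilon_{x_{k+1}}\}$. Otherwise set $f_{k+1}^{up}=f_k^{up}$.

**Step 5** *(bundle).* Add the linearization at $x_{k+1}$ and, in the proximal variant, the aggregate $\bar f_k$ defined below. If $k$ is critical, anything except the new linearization may be discarded. If $k$ is not critical, the non-proximal variant discards nothing, and the proximal variant keeps at least the two new elements.

**Step 6** *(lower bound).* Set $f_{k+1}^{low}=\max\{f_k^{low},\min_{\mathcal X}\check f_{k+1}\}$ (non-proximal) or $f_{k+1}^{low}=f_k^{low}$ (proximal). Increase $k$ by one and return to Step 1. □

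As in [OS14], the proximal variant builds its aggregate from multipliers of the projection problem. These are $\tau_k\ge0$ and $\hat g_k\in\partial\check f_k(x_{k+1})+N_{\mathcal X}(x_{k+1})$, where $N_{\mathcal X}$ is the normal cone, such that
$$x_{k+1}=\hat x_k-\tau_k\hat g_k,\qquad \tau_k\big(\check f_k(x_{k+1})-f_k^{lev}\big)=0.$$
The aggregate is $\bar f_k:=\check f_k(x_{k+1})+\langle\hat g_k,\cdot-x_{k+1}\rangle$. It lies below $\check f_k$ on $\mathcal X$, and substitution gives
$$\tau_k\big(\bar f_k(x)-f_k^{lev}\big)=\langle\hat x_k-x_{k+1},x-x_{k+1}\rangle.\tag{4}$$

Every run of [OS14, Algorithm 3.3] is a run of Algorithm 3.1. We have only moved the emptiness test before the choice of center, allowed any center at critical iterations, and replaced the five rules of Table 1 by (3). The values of $\lambda$ agree with those in [OS14].

**Table 1.** The rules of [OS14] as cases of (3).

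| Rule | $\epsilon_{x_{k+1}}$ | $\gamma_{x_{k+1}}$ | $\theta$ |
|---|---|---|---|
| `Ex` | $0$ | $+\infty$ | $0$ |
| `PI1` | $0$ | $f_k^{up}$ | $0$ |
| `PI2` | $0$ | $f_k^{up}-\kappa_f\Delta_k$ | $\kappa_f$ |
| `AE` | $\kappa_\epsilon\Delta_k$ | $+\infty$ | $\kappa_\epsilon$ |
| `PAE` | $\kappa_\epsilon\Delta_k$ | $f_k^{up}-(\kappa_f+\kappa_\epsilon)\Delta_k$ | $\kappa_f+\kappa_\epsilon$ |

All models lie below $f$ on $\mathcal X$, so $f_k^{low}\le f_*$. Also $f_k^{up}\ge f(x_j)$ for the iterate $x_j$ that defined $f_k^{up}$. On termination, this iterate therefore solves (1) to within $\delta$.

Each repetition of Step 1 multiplies the gap by $q$, so that step is finite. Quantities indexed by $k$ have the values they hold on leaving Step 1, and the *iterations* we count are those that get past it.

A *cycle* consists of a critical iteration and the non-critical ones following it. Both $f_k^{up}$ and $\Delta_k$ are nonincreasing, so Step 2 gives
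$$q\Delta_j<\Delta_k\qquad\text{for all }j,k\text{ in the same cycle}.\tag{5}$$
Finally, Assumption 2.1 gives
$$\Delta_1\le\epsilon_{x_1}+\Lambda\max_{x\in\mathcal X}|x-x_1|\le\Lambda D.\tag{6}$$

### 3.2. Convergence analysis

We first bound the steps from below, and then bound the sum of their squares from above.

**Lemma 3.2.** *If iteration $k$ is not critical, then $\Lambda|x_{k+1}-x_k|\ge\lambda\Delta_k$.*

*Proof.* By Step 4, either $f_{x_k}\ge f_k^{up}-\epsilon_{x_k}$ or $f_{x_k}>\gamma_{x_k}$. In both cases (3) yields
$$f_{x_k}\ge f_k^{up}-\theta\Delta_{k-1}\qquad(k\ge2).\tag{7}$$
The linearization at $x_k$ is in the bundle, so its value at $x_{k+1}$ is at most $f_k^{lev}$. Hence, by (7) and (5),
$$\Lambda|x_{k+1}-x_k|\ge f_{x_k}-f_k^{lev}\ge q\Delta_k-\theta\Delta_{k-1}\ge\lambda\Delta_k.\qquad\square$$

**Lemma 3.3.** *If iteration $t$ belongs to the cycle starting at $s$, then $\sum_{k=s+2}^{t}|x_{k+1}-x_k|^2\le D^2$.*

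*Proof.* It suffices to find a point $z\in\mathcal X$ and a fixed sign such that
$$|x_{k+1}-x_k|^2\le\pm\big(|x_{k+1}-z|^2-|x_k-z|^2\big)\qquad(s+2\le k\le t),\tag{8}$$
because the right-hand sides telescope to at most $D^2$.

In the non-proximal variant, let $z$ minimize $\check f_t$ over $\mathcal X$. By Steps 5 and 6 and by (5),
$$\check f_k(z)\le\check f_t(z)\le f_t^{up}-\Delta_t\le f_k^{up}-q\Delta_k.$$
Thus $z\in\mathbb X_k$, and so $\langle x_k-x_{k+1},z-x_{k+1}\rangle\le0$. This is (8) with the minus sign.

In the proximal variant, let $z=\hat x_s$. An increase of the lower bound makes the iteration critical, so the levels $(1-q)f^{up}+qf^{low}$ do not increase within a cycle. Since $k-1$ is not critical, $\bar f_{k-1}$ was kept, and
$$\bar f_{k-1}(x_{k+1})\le f_k^{lev}\le f_{k-1}^{lev}.$$
By (4), $\langle z-x_k,x_{k+1}-x_k\rangle\le0$. This is (8) with the plus sign. □

**Theorem 3.4.** *Under Assumption 2.1, either variant of Algorithm 3.1 performs at most*
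$$\frac{2}{(1-q^2)\lambda^2}\left(\frac{\Lambda D}{\delta}\right)^2$$
*iterations.*

*Proof.* Put $a=q^2$ and $B=(\Lambda D/(\lambda\delta))^2$. Suppose that iteration $N$ is performed, and let $1=s_0<\dots<s_m\le N$ be the critical indices up to $N$. By the two lemmas, an initial part $\{s,\dots,t\}$ of a cycle has at most $2+(\Lambda D/(\lambda\Delta_t))^2$ elements.

The gaps in cycle $m$ exceed $\delta$. Those in cycle $\ell<m$ are at least $\Delta_{s_{\ell+1}}\ge\delta q^{\ell+1-m}$. Therefore
$$N\le2(m+1)+B\left(1+\frac{1-a^m}{1-a}\right).\tag{9}$$

It remains to absorb the first term. From $\delta\le q^m\Delta_1$, (6) and $\lambda\le q$ we get $Ba^{m+1}\ge1$. For every $j\ge0$ we have $j(1-a)a^j\le j(1-a)e^{-j(1-a)}\le\frac12$. Taking $j=m$ and $j=1$ gives
$$2(m+1)(1-a)\le2B(m+1)(1-a)a^{m+1}\le B(a+a^m).$$
Inserting this into (9) yields
$$(1-a)N\le B\big[(a+a^m)+(1-a)+(1-a^m)\big]=2B.\qquad\square$$

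## 4. The constant for the exact and partly inexact rules

In this section $\theta=0$, so $\lambda=q$. This covers `Ex` and `PI1`, the rules for which [OS14] states $c=1$.

### 4.1. Non-proximal variant

The point $z$ in Lemma 3.3 lies below the level by a margin that we have not yet used. Using it replaces $q^2$ in the progress per step by
$$p:=q(2-q)\le1,$$
the factor familiar from relaxed Polyak steps [Pol69].

If $\Lambda D=0$, the method stops at once by (6). Otherwise we rescale $x$ and $f$ so that $D=\Lambda=1$. Then $\Delta_1\le1$ and every model is 1-Lipschitz. Let $z_j$ minimize $\check f_j$ over $\mathcal X$. By (7) and Step 6,
$$\check f_j(x_j)\ge f_j^{up},\qquad \check f_j(z_j)\le f_j^{up}-\Delta_j\qquad(j\ge2).\tag{10}$$

**Lemma 4.1.** *Consider the non-proximal variant with $\theta=0$ and $D=\Lambda=1$.*

*(i) Let $k$ be a non-critical iteration and $q\Delta_k\le\eta\le\Delta_k$. If $z\in\mathcal X$ and $\check f_k(z)\le f_k^{up}-\eta$, then*
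$$|x_k-z|^2-|x_{k+1}-z|^2\ge p\eta^2.$$

*(ii) Let $2\le i\le t$ be iterations with $q\Delta_i\le\Delta_t$, and suppose that none of $i,\dots,t-1$ is critical. Then*
$$(t-i+1)\,p\Delta_t^2\le|x_i-z_t|^2\le1.$$

*Proof.* (i) Put $d=x_k-x_{k+1}$ and
$$u=\check f_k(x_k)-f_k^{lev}\ge q\Delta_k,\qquad v=f_k^{lev}-\check f_k(z)\ge\eta-q\Delta_k\ge0.$$
By convexity, $y=(uz+vx_k)/(u+v)$ belongs to $\mathbb X_k$. Hence $\langle d,y-x_{k+1}\rangle\le0$, that is, $u\langle d,x_{k+1}-z\rangle\ge v|d|^2$. Lipschitz continuity gives $|d|\ge u$. Consequently
$$|x_k-z|^2-|x_{k+1}-z|^2\ge|d|^2\Big(1+\frac{2v}{u}\Big)\ge u(u+2v)\ge q\Delta_k(2\eta-q\Delta_k)\ge p\eta^2,$$
where the last step uses $q\eta\le q\Delta_k\le\eta$.

(ii) For $i\le k<t$ we have $\check f_k\le\check f_t$, so (i) applies with $z=z_t$ and $\eta=\Delta_t$. Sum over $k$, and use $|x_t-z_t|\ge\Delta_t$, which follows from (10). □

**Lemma 4.2.** *In the same setting, let $s<t$ be consecutive critical iterations, and put $K=1/(p(1-q^2))$. Then*
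$$t-s\le K\big(\Delta_t^{-2}-\Delta_s^{-2}\big)+1-q^2.$$

*Proof.* Put
$$L=t-s,\qquad C=\frac1{p\Delta_t^2}\ge1,\qquad r=\frac{\Delta_t}{q\Delta_s}\le1,\qquad \alpha=\frac{1-r^2}{1-q^2}.$$
We claim that
$$L\le C+1\qquad\text{and}\qquad L\le C+\alpha C.\tag{11}$$
Averaging these with weights $1-q^2$ and $q^2$ proves the lemma, since $C(1+q^2\alpha)=K(\Delta_t^{-2}-\Delta_s^{-2})$.

The first inequality is trivial if $L=1$. Otherwise it follows from (5) and Lemma 4.1(ii) for the indices $s+1$ and $t-1$. It implies the second when $\alpha\ge1$. So assume $\alpha<1$. Then $r>q$, and
$$1-\alpha+\frac\alpha q=1+\frac{(1-r)(1+r)}{q(1+q)}\ge\frac1r.\tag{12}$$

Let $i\le t$ be the first index after $s$ with $q\Delta_i\le\Delta_t$. If $i=s+1$, Lemma 4.1(ii) gives $L\le C$. Otherwise $\Delta_{i-1}>\Delta_t/q$. For $y=(1-\alpha)z_t+\alpha z_{i-1}$ and $s<k<i$, the inequalities $\check f_k\le\check f_{i-1}\le\check f_t$, (10) and (12) give
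$$\check f_k(y)\le f_k^{up}-(1-\alpha)\Delta_t-\alpha\Delta_{i-1}\le f_k^{up}-q\Delta_s.$$
Thus Lemma 4.1(i) applies to these $k$, with $z=y$ and $\eta=q\Delta_s\ge\Delta_t$.

The function $U(x)=|x_{s+1}-x|^2-|x_i-x|^2$ is affine and at most 1 on $\mathcal X$. Summing over $k$, and then using Lemma 4.1(ii), we obtain
$$\frac{i-s-1}{C}\le U(y)=(1-\alpha)U(z_t)+\alpha U(z_{i-1})\le1-(1-\alpha)\frac{t-i+1}{C}.$$
Hence $L\le C+\alpha(t-i+1)\le C+\alpha(L-1)\le C+\alpha C$, which proves (11). □

**Theorem 4.3.** *Under Assumption 2.1, the non-proximal variant with $\theta=0$ satisfies the iteration bound (2) with $c=1$.*

*Proof.* Normalize as above and put $w=\delta^{-2}$. Let $N$ and $s_0,\dots,s_m$ be as in Theorem 3.4. Lemma 4.1(ii) gives $N-s_m\le w/p$. Since $w\ge q^{-2m}$, we also have $m(1-q^2)\le\ln w$. Summing Lemma 4.2 therefore yields
$$N\le1+K(w-1)+\ln w+w/p.$$
The inequalities $1+\ln x\le x$ and $\ln x\le x/2$ give
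$$1+\ln w\le(1-q)w+\ln\frac1{1-q}\le(1-q)w+\frac1{2(1-q)}\le(1-q)w+K.$$
Hence $N\le(K+1/p+1-q)w$. This is at most $w/(q^2(1-q^2))$, because
$$\frac1{q^2(1-q^2)}-K-\frac1p=\frac{(1-q)(2+q)}{qp(1+q)}\ge1-q.\qquad\square$$

### 4.2. Proximal variant

In this variant a tiny decrease of the upper bound can trigger a restart, after which the method may have to repeat the work of a whole cycle. The example below adapts the maximum-of-coordinates function used in classical lower bounds [Nes04, §3.2.1].

**Proposition 4.4.** *Fix $q\in(0,1)$ and the rule `Ex` or `PI1`. Suppose that (2) holds, in every dimension, for all runs of the proximal variant of [OS14, Algorithm 3.3] that satisfy Assumption 2.1. Then $c\ge2(1-q^2)$. In particular, $c=1$ fails when $q<1/\sqrt2$, and no $c<2$ is valid for all $q$.*

*Proof.* Take an integer $d\ge1$ and $\eta>0$ with $(1+\eta)\max\{q,1-q\}<1$. Let
$$f(\xi)=\max_{0\le i\le d+2}(b_i-\xi_i),\qquad \mathcal X=[0,1/q]\times[0,q+\eta]^{d+2},$$
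where $b_0=1/q$, $b_1=\dots=b_d=1+\eta$ and $b_{d+1}=b_{d+2}=1$. The oracle is exact and returns an active affine piece, so the two rules behave identically. Take $x_1=0$, $\epsilon_{x_1}=0$ and $\delta=1-\eta$. Then Assumption 2.1 holds with $\Lambda=1$, and $f_1^{low}=0$, $\Delta_1=1/q$.

The center will always be $x_1$. We discard bundle elements only once, and then discard all the aggregates too. Aggregates therefore never affect the level sets.

As long as $f_k^{up}\ge1$, the level is $(1-q)f_k^{up}\ge1-q$, the level set is nonempty, and the lower bound stays at 0. Coordinate $i$ of $x_{k+1}$ is $\max\{b_i-f_k^{lev},0\}$ if piece $i$ is in the bundle, and 0 otherwise. If some piece is missing and $\beta$ is the largest missing $b_i$, it follows that
$$\beta\le f(x_{k+1})\le\max\{f_k^{lev},\beta\}.\tag{13}$$
When $f_k^{lev}<\beta$, the oracle returns a missing piece with $b_i=\beta$.

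*First cycle.* By (13), the upper bound falls to $1+\eta$ in finitely many steps. From then on the level is below 1. Pieces $1,\dots,d$ enter one at a time, while the gap stays above $q\Delta_1=1$. Next, one of the last two pieces enters, with value 1. This produces a critical iteration $s>d$ with $\Delta_s=1$.

*Second cycle.* Keep the center $x_1$, which is admissible in [OS14] because its linearization is still in the bundle. The call at iteration $s$ returns the last piece, again with value 1. Since $s$ is critical, Step 5 allows us to keep only this piece. Each later call restores at most one of the $d+2$ missing pieces. By (13), the gap remains $1>\delta$ while any piece is missing.

Thus at least $2d$ iterations are performed, whereas (2) equals
$$c\,\frac{q^{-2}+(d+2)(q+\eta)^2}{q^2(1-q^2)(1-\eta)^2}.$$
Dividing by $d$, and letting first $d\to\infty$ and then $\eta\to0$, gives $c\ge2(1-q^2)$. □

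For instance, with $q=1/2$, $d=100$ and $\eta=0.01$, the method performs at least 200 iterations, while (2) with $c=1$ is less than 167.

## 5. Concluding remarks

Under Assumption 2.1, the bound of [OS14, Theorem 3.9] holds as stated for eight of its ten methods. For the other two it holds after doubling $c$, and no smaller correction works for all level parameters. The counterexample uses the particular restart rule of [OS14], and says nothing against the estimates in [LNN95] or [Kiw95].

In the proof of Theorem 3.4, the accuracy rule enters only through (7), the initial error only through (6), and the choice of variant only through (8). The theorem therefore also allows the rule to change at every iteration within (3), and the center to be moved anywhere in $\mathcal X$ at a restart.
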